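# Reweighting a trial without an adjustment set: the effective number of strata of a known target population

Claude

*Autonomous unpublished manuscript*

**Abstract.** A randomized trial is usually generalized by reweighting on an adjustment set. With categorical covariates, this requires about as many patients as the set has strata. We ask how many patients are really needed. Participation depends arbitrarily on a known group of covariates $U$, and the treatment effect depends arbitrarily on a known group $V$. The target law of the covariates is known, outcomes are bounded, and the target-to-trial probability ratio is only assumed to be at most a constant $M\ge4$.

For every target law, we determine the minimax risk over all reweighting estimators whose weights do not use the outcomes, up to constants and logarithmic factors in the trial size. Explicit weights attain it. At fixed accuracy, the required size is, up to a logarithm, an *effective number of strata* $K$, computed from the overlap between the law of $U$ and its law given $V$. This number can be exponentially smaller than the number of strata of every valid adjustment set.

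For arbitrary estimators, order $K^{2/3}$ patients are always necessary, and $K^{1-o(1)}$ are necessary under a homogeneity condition. For one family of populations, $O(K^{4/5}\log K)$ suffice. Using the outcomes can therefore beat every outcome-free reweighting by a polynomial factor.

*Keywords:* Generalization; IPSW; Variable selection; Categorical covariates; Minimax risk.

## 1 Introduction

**Motivation.** Trial participants often differ from the population in which a treatment will be used. Inverse Propensity of Sampling Weighting (IPSW) corrects the difference by matching the frequencies of the strata of an adjustment set. Colnet, Josse, Varoquaux and Scornet (2022) computed its finite sample bias and variance for categorical covariates. The bias comes from strata that the trial misses, so that with $d$ binary covariates it is governed by $n/2^d$. They also studied the effect of adding an independent covariate that only drives participation or only modifies the effect.

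In practice, these two kinds of covariates are dependent. Each can then stand in for the other, and there may be no small valid adjustment set. Which covariates should be used, how large must the trial be, and could other weights do better than those of any adjustment set? We answer these questions separately for each target population. We take its covariate law as known, which is the regime used for variable selection by Colnet et al.

**Outline.** Section 2 gives an example and reviews earlier work. Section 3 states the assumptions and defines the estimator. Section 4 contains the results for reweighting, for arbitrary estimators and for variable selection. Section 5 concludes. All proofs are in the Appendix.

## 2 Problem setting

### 2.1 Toy example

Consider $d$ risk factors. Recruitment depends on their values $U_1,\dots,U_d$ at screening, and the treatment effect depends on their values $V_1,\dots,V_d$ at baseline. Both are recorded. In the target population the pairs $(U_j,V_j)$ are independent, $U_j$ is a fair bit, and $V_j\ne U_j$ with probability $0.1$.

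An adjustment set that omits both $U_j$ and $V_j$ is invalid, since recruitment could depend on the first and the effect on the second. Every valid set thus has at least $2^d$ strata, each of probability at most $2^{-d}$. Unless $n$ is of order $2^d$, IPSW can miss nearly all of them.

We show that the relevant quantity is instead

$$r(v)=\sum_u\min\{p(u),\,p(u\mid v)\},$$

where $p$ is the target law. If $U=V$, this is the probability of the stratum $v$. In the example, it is the overlap between the binomial laws with parameters $(d,0.5)$ and $(d,0.1)$. For $d=30$ we get $1/r\approx100$, whereas $2^d\approx10^9$. As $d$ grows, the threshold for consistent generalization is $n=2^{(0.162\ldots+o(1))d}$, and no estimator improves this exponent (Corollary 3).

### 2.2 Related work

**Choice of covariates.** Egami and Hartman (2021) search for a set that separates the sampling covariates from the effect modifiers. Rotnitzky and Smucler (2020) compare adjustment sets by asymptotic variance. Rudolph et al. (2023) gain asymptotic efficiency from knowing which modifiers are shifted. Choo et al. (2024) give finite sample guarantees for discrete adjustment and search for smaller sets. These works do not give the best attainable finite sample error for a given joint law of $(U,V)$.

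**Many strata.** For one confounder with $k$ levels, Zeng et al. (2024) prove an upper bound of order $k^2/n^2+1/n$ and a lower bound of order $k^2/(n\log n)^2+1/n$. Ma et al. (2021) study the analogous bandit problem. Their formula for a known behavior policy has the same bias–variance form as (2) below. Both papers correspond to $U=V$, a case for which we claim no novelty.

**Tools.** Our weights draw on bridge sampling (Meng and Wong, 1996) and multiple importance sampling (Veach and Guibas, 1995). Reweighting to weaken the dependence between covariates also appears in stable prediction (Kuang et al., 2018). Our lower bounds use moment matching, as in Wu and Yang (2019). Here there are no independent strata on which to match moments, so we match them on the sites of a random recruitment process. Lemma 3 adapts an argument of Erdős, Lovász and Spencer (1979).

**Contributions.** Under Assumptions 1–3 and for every known target law, we characterize the risk of optimal reweighting up to logarithmic factors in the trial size (Theorem 1). We then bound what arbitrary estimators can gain (Theorem 2), and show that a polynomial gain can occur (Theorem 3). None of the general bounds assumes independence, smoothness, sparsity or a graph.

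## 3 Notations and assumptions

### 3.1 Notations

The trial consists of $n\ge2$ independent copies of $(X,A,Y)$, where the covariate vector $X$ takes finitely many values. Its target law $p$ is known, and its trial law $p_{\rm R}$ is unknown. We also write $p$ for target marginals and conditionals, and we discard values of target probability zero.

Two subvectors of $X$ are given: the *sampling set* $U$ and the *heterogeneity set* $V$. They may share covariates. The estimand is $\tau=\mathbb E_{\rm T}[Y^{(1)}-Y^{(0)}]$, where the index T refers to the target population.

### 3.2 Identification assumptions

**Assumption 1 (Internal validity).** We have $Y=Y^{(A)}$ and $|Y^{(a)}|\le1$. The treatment $A$ is Bernoulli with known parameter $\pi\in(0,1)$ and is independent of $(X,Y^{(0)},Y^{(1)})$.

**Assumption 2 (Sampling set and bounded weights).** We have $p_{\rm R}(x)=s(u)p(x)$ for an unknown function $s\ge1/M$, where $M\ge4$ is known.

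**Assumption 3 (Heterogeneity set and transportability).** In both populations, $\mathbb E[Y^{(1)}-Y^{(0)}\mid X]=\tau(V)$ for the same unknown function $\tau(\cdot)$.

There is no upper bound on $s$, so the trial may strongly over-represent some profiles. Throughout, $c$ and $C$ are positive constants that depend only on $M$ and $\pi$, never on $p$.

Set $\widetilde Y=Y\{A/\pi-(1-A)/(1-\pi)\}$ and $\sigma^2=1/\{\pi(1-\pi)\}$. Then $\mathbb E[\widetilde Y\mid X]=\tau(V)\in[-2,2]$ and $\mathbb E[\widetilde Y^2\mid X]\le\sigma^2$.

### 3.3 Estimators

**Definition 1 (Reweighting estimator).** A reweighting estimator has the form $\sum_iW_iY_i$. The real weights $W_i$ may depend on $p$, on all covariates and treatments in the trial, and on external randomness, but not on the outcomes.

This class contains IPSW with known or estimated $\pi$, matching, calibration and least-squares outcome regression. Let $R_n^{\rm w}$ be the minimax mean squared error over this class, and $R_n\le R_n^{\rm w}$ the minimax error over all estimators. In both, $p$ is fixed and the supremum is over the laws satisfying Assumptions 1–3.

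**Definition 2 (Effective number of strata).** Let

$$r(v)=\sum_u\min\{p(u),p(u\mid v)\},\qquad r'(u)=\sum_v\min\{p(v),p(v\mid u)\}.$$

For $\varepsilon\in(0,1)$, let $K_\varepsilon$ be the smallest $K$ such that $\mathbb P_{\rm T}(1/r(V)>K)\le\varepsilon$.

**Definition 3 (Bridge).** For $N>0$, let $q_N(v)$ be the largest $q\in[0,1]$ such that

$$\sum_u\min\{p(u\mid v),\,Nq\,p(u)\}\ge q.\tag{1}$$

When $q_N(v)>0$, the bridge of $v$ is $\mu_v(u)=\min\{p(u\mid v)/q_N(v),\,Np(u)\}$.

The left side of (1) is continuous and concave in $q$, vanishes at zero and is at most one. So (1) holds exactly on $[0,q_N(v)]$, with equality at the right end. It follows that $\mu_v$ is a probability distribution and that $q_N$ is nondecreasing in $N$. For $N\ge1$, it also follows that $q_N(v)\ge1/N$ if and only if $r(v)\ge1/N$.

**Definition 4 (Bridged IPSW).** Fix $N$ and a function $w$ with values in $[0,1]$ that vanishes where $q_N=0$. Set

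$$\hat s(v)=\frac1n\sum_{i=1}^n\frac{\mu_v(U_i)}{p(U_i)},\qquad
\hat\tau_{N,w}=\frac1n\sum_{i:\,w(V_i)>0}\frac{\mu_{V_i}(U_i)}{p(U_i\mid V_i)}\,\frac{w(V_i)\,\widetilde Y_i}{\max\{\hat s(V_i),1/(2M)\}}.$$

The first ratio moves the patients with $V=v$ from $p(\cdot\mid v)$ to the bridge. Their selection factor becomes $\sum_u\mu_v(u)s(u)$, which $\hat s(v)$ estimates from the whole trial. This can work even when no two patients share a value of $U$ or of $V$. If $U=V$, the estimator is a trimmed version of the semi-oracle IPSW of Colnet et al.

## 4 Theoretical results

Assumptions 1–3 hold throughout this section.

### 4.1 Finite sample error of optimal reweighting

**Proposition 1 (Risk of the bridged IPSW).** For all $n$, $N$ and $w$, with the convention $0/0=0$,

$$\mathbb E(\hat\tau_{N,w}-\tau)^2\le8\big(\mathbb E_{\rm T}[1-w(V)]\big)^2+\frac{2M\sigma^2}{n}\,\mathbb E_{\rm T}\!\left[\frac{w(V)^2}{q_N(V)}\right]+8e^{-n/(8MN)}.$$

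The proof is in Appendix A.1. The bound leads us to define

$$\Psi_n(N)=\min_w\left\{\big(\mathbb E_{\rm T}[1-w(V)]\big)^2+\frac1n\mathbb E_{\rm T}\!\left[\frac{w(V)^2}{q_N(V)}\right]\right\}.\tag{2}$$

The minimum is attained at $w=\min(1,n\beta q_N)$, where $\beta\in(0,1]$ is the unique solution of $\beta=\mathbb E_{\rm T}(1-n\beta q_N(V))_+$. The function $\Psi_n$ is nonincreasing and lies in $[1/(n+1),1]$.

**Theorem 1 (Optimal reweighting).** For every target law $p$ and every $n\ge2$,

$$c\,\Psi_n(Cn\log n)\le R_n^{\rm w}\le C\,\Psi_n\!\left(\frac{n}{8M\log n}\right).$$

The bridged IPSW attains the upper bound.

The proof is in Appendix A.3. The lower bound holds at the given $p$, and it covers negative weights and weights that depend on the entire sample. At fixed accuracy, the result takes a simpler form.

**Corollary 1 (Required trial size).** For every $p$ and $\varepsilon\in(0,1)$:

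1. If $n\ge CK_\varepsilon/\varepsilon^2$, then $R_n^{\rm w}\le9\varepsilon^2$.
2. If $n\log n\le cK_\varepsilon$, then $R_n^{\rm w}\ge c\varepsilon^2$.

The corollaries are proved in Appendix A.6. Since $K_\varepsilon$ depends only on the target covariates, it can be computed before recruitment.

### 4.2 Can the outcomes improve on reweighting?

**Theorem 2 (Lower bounds for all estimators).** For every target law $p$:

1. For $\varepsilon\in(0,1)$, if $n\le cK_\varepsilon^{2/3}$, then $R_n\ge c\varepsilon^2$.
2. For $\delta\in(0,1]$, if $\max_ur'(u)\le n^{-1-\delta}$, then $R_n\ge c_\delta$, where $c_\delta>0$ depends on neither $p$ nor $n$.

The proof is in Appendix A.4. By the first part and Corollary 1, $K_\varepsilon$ determines the required trial size up to a power $3/2$, whatever the method.

Call $p$ *homogeneous* if $r$ and $r'$ are both constant, as in the toy example. The two constants are then equal, since $\mathbb E_{\rm T}r(V)=\mathbb E_{\rm T}r'(U)$. Write them as $1/K$. Reweighting is consistent when $n/K\to\infty$, and no estimator is uniformly consistent when $n\le K^{1/(1+\delta)}$. Thus reweighting has the optimal exponent in homogeneous populations. In general it does not.

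**Theorem 3 (A polynomial gain from the outcomes).** There are target laws indexed by $k$, with $k^{-5}\le r(v)\le2k^{-5}$ for all $v$, such that for $n=\lceil k^4\log k\rceil$,

$$\lim_{k\to\infty}R_n=0\qquad\text{and}\qquad\liminf_{k\to\infty}R_n^{\rm w}>0.$$

The proof is in Appendix A.5. In these populations, a few patients have a value of $U$ that says little about $V$. The outcomes of the other patients are used to test which of these few are representative.

### 4.3 Variable selection and many covariates

**Corollary 2 (Adjustment sets and extra covariates).** Let $Z$ take finitely many values. All independence statements below refer to the target law.

1. If $U\perp V\mid Z$, then $\Psi_n(N)\le1/n+\mathbb P_{\rm T}(p(Z)<1/N)^2$. The variable $Z$ need not be observed.
2. If $Z\perp V\mid U$, adding $Z$ to the sampling set leaves $\hat\tau_{N,w}$ and $\Psi_n$ unchanged. The same holds when $Z\perp U\mid V$ and $Z$ is added to the heterogeneity set.

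If some separating variable has $k$ levels, the bridged IPSW of Theorem 1 therefore has risk at most $C\{1/n+(k\log n/n)^2\}$, without having to find that variable. The second part shows that the variance inflation found by Colnet et al. for an independent shifted covariate does not occur when that covariate is placed only in $U$.

**Corollary 3 (Exponential threshold).** Suppose that, in the target, $(U_j,V_j)_{j\le d}$ are independent pairs with a fixed finite law $p_1$. Define

$$\mathcal C=-\min_{0\le\lambda\le1}\mathbb E\log\sum_{u:\,p_1(u\mid V_1)>0}p_1(u\mid V_1)^\lambda\,p_1(u)^{1-\lambda}.$$

Let $d\to\infty$ with $(\log n)/d\to\alpha>0$. Then $R_n^{\rm w}\to0$ if $\alpha>\mathcal C$, and $\liminf R_n^{\rm w}>0$ if $\alpha<\mathcal C$. If $U_j$ is a fair bit and $V_j$ is obtained by flipping it independently with a fixed probability, the same threshold holds for $R_n$.

The constant $\mathcal C$ is a conditional form of the information of Chernoff (1952). In the toy example it is $0.162$ bits. The mutual information of a pair is $0.531$ bits, and adjustment costs one bit per pair.

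## 5 Conclusion and future work

**Which covariates should be used?** With a known target law, the analyst need not reduce the sampling and heterogeneity sets to a single adjustment set. Their joint law gives weights that are minimax among all reweighting estimators, up to logarithmic factors in the trial size. The saving over IPSW on any adjustment set can be exponential.

**Future work.** Three questions remain open. First, we do not determine how large a target sample is needed to replace $p$. It may be large, since bridges can use rare pairs $(u,v)$. Second, our lower bounds use large values of $s$, so they do not cover models in which $s$ is also bounded above. Third, for arbitrary estimators in non-homogeneous populations, our answer is only exact up to a power. The smallest possible exponent of $K$ lies between $2/3$ and $4/5$.

# Appendix

## A Main proofs

### A.1 Proof of Proposition 1

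Condition on $U_1,\dots,U_n$. The patients remain independent, and $V_i\sim p(\cdot\mid U_i)$ by Assumption 2. Sums over $v$ below are restricted to $w(v)>0$.

**Bias.** The bridge $\mu_v$ vanishes where $p(u\mid v)=0$. Elsewhere, $p(v\mid u)/p(u\mid v)=p(v)/p(u)$. The conditional mean of the estimator is therefore

$$\sum_vp(v)w(v)\tau(v)\min\{1,2M\hat s(v)\}.$$

Its distance to $\tau$ is at most $2\mathbb E_{\rm T}[1-w]+2B$, where $B=\sum_vp(v)\mathbf 1\{\hat s(v)<1/(2M)\}\le1$. The summands of $\hat s(v)$ lie in $[0,N]$ and have mean $\sum_u\mu_v(u)s(u)\ge1/M$. Chernoff's inequality gives $\mathbb EB^2\le\mathbb EB\le e^{-n/(8MN)}$.

**Variance.** Since $\mu_v(u)/p(u\mid v)\le1/q_N(v)$, the conditional variance is at most

$$\frac{\sigma^2}{n}\sum_vp(v)\frac{w(v)^2}{q_N(v)}\,\frac{\hat s(v)}{\max\{\hat s(v),1/(2M)\}^2}\le\frac{2M\sigma^2}{n}\mathbb E_{\rm T}\!\left[\frac{w^2}{q_N}\right].$$

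Adding the expected squared conditional bias proves the result. ∎

### A.2 A random recruitment process

All lower bounds take $Y^{(0)}=0$. The usual two-point argument, with $s=1$ and a constant effect, gives $R_n\ge c/n$. After adjusting constants, we may thus assume that $n$ is large.

Let $b=2n$. Fix finitely many types $t$, each with a height $h_t>0$ and a rate $\nu_t$. Independently create the following *sites*:

- a Poisson$(b)$ number of *background sites*, each holding one patient;
- for each $t$, a Poisson$(\nu_t)$ number of *spikes* of type $t$, each holding a Poisson$(h_t)$ number of patients.

Each site $z$ receives an independent value $u(z)\sim p$. Its patients receive independent covariates from $p(\cdot\mid U=u(z))$ and independent treatments. Order the patients at random, and let the trial consist of the first $n$. If there are fewer than $n$, all weights and estimators are set to zero.

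Let $H$ be the total height of the spikes. Let $\mathcal G$ be the event that $H\le3b$ and that there are at least $n$ patients.

The *kind* of a site is "background" or its spike type. Let $\mathcal D$ record all sites, including empty ones, with their values and their patients' covariates, treatments and order, but not their kinds. We include in $\mathcal D$ any external randomness of the estimator.

**Lemma 1.** Suppose that $\sum_t\nu_th_t\le2.6b$ and $h_t\le\bar h$, where $\bar h\ge1$.

1. We have $\mathbb P(\mathcal G^c)\le2e^{-cn/\bar h}$. Given $\mathcal G$ and the types and values of the spikes, the trial is an i.i.d. sample satisfying Assumption 2.
2. The sites form a Poisson process. Those with $j$ patients have rate
$$\Lambda_j=b\mathbf 1\{j=1\}+\sum_t\nu_te^{-h_t}h_t^j/j!.$$
Given $\mathcal D$, the kinds are independent, with probabilities proportional to these summands.
3. The expected number of patients with $(U,V)=(u,v)$ is at most $8n\,p(u,v)$.

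*Proof.* Given the types and values of the spikes, the patients' values of $U$ form a Poisson process with intensity $bp+\sum_{\text{spikes }z}h_{t(z)}\delta_{u(z)}$. Given their number, they are i.i.d. from the normalized intensity. On $\mathcal G$, this law has $s\ge b/(b+H)\ge1/4$. Chernoff's inequality for $H$ and for the number of background sites bounds $\mathbb P(\mathcal G^c)$.

Part 2 follows by Poisson splitting, because given $j$, the other recorded features of a site are independent of its kind. Part 3 holds because $b+\mathbb EH\le8n$. ∎

In every construction below, the effect function depends only on the types and values of the spikes and on independent labels attached to them. On $\mathcal G$ we thus obtain a mixture of models satisfying Assumptions 1–3.

We count configurations with the Mecke formula. If the sites have total rate $\Lambda$, the expected number of ordered $k$-tuples of distinct sites with a given property is $\Lambda^k$ times the probability that $k$ independent sites have it.

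**Lemma 2 (Almost fair signs).** Let $L\ge1$ be an integer and $h>0$. There are heights $h_t\le hL^2$, rates $\nu_t$ and signs $e_t\in\{-1,1\}$ such that $\sum_t\nu_th_t\le2.6b$, $\sum_t\nu_t\le11b/h$, and the following holds. Give background sites the sign $+1$, and let $\bar e_j$ be the conditional mean sign of a site with $j$ patients. Then

$$\zeta:=\sum_{j\ge1}j\Lambda_j|\bar e_j|\le2.6b\sum_{k>L}\frac{(2hL^2)^k}{k!}.$$

*Proof.* Take the types $t\in\{1/4,1^2,2^2,\dots,L^2\}$ and the Lagrange coefficients $\ell_t=\prod_{t'\ne t}t'/(t'-t)$. They satisfy $\sum_t\ell_tP(t)=P(0)$ for every polynomial $P$ of degree at most $L$. Wallis's product gives $|\ell_{1/4}|<1.6$, and

$$|\ell_{i^2}|=\frac1{4i^2-1}\cdot\frac{2\,L!^2}{(L-i)!\,(L+i)!}\le\frac2{4i^2-1}.$$

Hence $\sum_t|\ell_t|\le2.6$. Set $h_t=ht$, $\nu_t=b|\ell_t|/(ht)$ and $e_t=-\operatorname{sign}(\ell_t)$. The two bounds on the rates follow. For $a\ge0$,

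$$(a+1)\Lambda_{a+1}\bar e_{a+1}=b\Big[\mathbf 1\{a=0\}-\sum_t\ell_te^{-ht}\frac{(ht)^a}{a!}\Big].$$

Expand the exponential. The terms of degree at most $L$ in $t$ cancel the indicator. Summing the absolute values of the remaining terms over $a$, with $\sum_{a+l=k}1/(a!\,l!)=2^k/k!$, gives the bound. ∎

Given sets $G_v$ of values of $U$, we write $\chi(v)$ for the product of the signs of all sites $z$ with $u(z)\in G_v$. It depends only on the spikes, since background signs equal $+1$.

### A.3 Proof of Theorem 1

The upper bound is Proposition 1 with $N=n/(8M\log n)$, together with $\Psi_n\ge1/(n+1)$.

For the lower bound, set $L=\lceil2\log n\rceil$, $h=1/(20L)$, $N=880nL$ and $q=q_N$. Use the process of Lemma 2. We have $(2hL^2)^k/k!\le3^{-k}$ for $k>L$, so $\zeta\le C/n$. Lemma 1 gives $\mathbb P(\mathcal G^c)\le C/n^2$.

**Step 1: sets that are hard to cover.** For $q'>q(v)$, inequality (1) fails at $q'$. With $G=\{u:p(u\mid v)>Nq'p(u)\}$, this reads $Nq'p(G)+p(G^c\mid v)<q'$. There are finitely many possible sets $G$. Letting $q'\downarrow q(v)$ thus gives a set $G_v$ with

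$$p(G_v)\le1/N,\qquad p(G_v^c\mid v)\le q(v).$$

The number of negative spikes in $G_v$ is Poisson with mean at most $11b/(hN)=1/2$. Hence $\mathbb E\chi(v)\ge e^{-1}$.

**Step 2: the dual of (2).** Take $\beta$ and $w$ as defined after (2), and set

$$\gamma=\min\{1,1/(n\beta q)\},\qquad D=1+n\,\mathbb E_{\rm T}[\gamma^2q],$$

with $\gamma=1$ where $q=0$. Then $w=n\beta q\gamma$, and $\gamma=1$ wherever $w<1$. Consequently,

$$\mathbb E_{\rm T}\gamma=\mathbb E_{\rm T}[1-w]+\mathbb E_{\rm T}[\gamma w]=\beta D,$$

and the objective in (2) equals $\beta^2D$ at $w$. For any other $w'$, we have $\beta D\le\mathbb E_{\rm T}[1-w']+\mathbb E_{\rm T}[\gamma w']$. By Cauchy–Schwarz, the objective at $w'$ is then at least $\beta^2D$. So $\Psi_n(N)=\beta^2D$.

**Step 3: the outcomes.** Let $Y^{(1)}=\{\gamma(V)\chi(V)+\xi\}/2$, where $\xi$ is an independent fair sign. Put $\theta=\sum_vp(v)\gamma(v)\chi(v)=2\tau$. By Steps 1 and 2, $\mathbb E\theta\ge\beta D/e$.

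Consider a reweighting estimator with maximal risk $R$. We may assume $R\le1$. Absorb $A_i$ into $W_i$, and write $g_i=\gamma(V_i)\chi(V_i)$. Since the weights do not depend on the $\xi_i$, Lemma 1 gives

$$\mathbb E\Big[\mathbf 1_{\mathcal G}\Big(\sum_iW_ig_i-\theta\Big)^2\Big]+\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_iW_i^2\Big]\le4R.\tag{3}$$

**Step 4: the mean of the estimator.** Split $\mathbb E[\mathbf 1_{\mathcal G}\sum_iW_ig_i]$ into three groups of patients.

- Patients with $|W_i|>1$ contribute at most $4R$ in absolute value, by (3).
- Patients with $|W_i|\le1$ and $U_i\notin G_{V_i}$ contribute at most $\{4R\cdot8n\,\mathbb E_{\rm T}[\gamma^2q]\}^{1/2}$. This follows from Cauchy–Schwarz, (3), Lemma 1(3) and Step 1.
- For a patient with $|W_i|\le1$ and $U_i\in G_{V_i}$, the product $\chi(V_i)$ contains the sign of the patient's own site. If that site holds $j$ patients, conditional independence gives $|\mathbb E[g_i\mid\mathcal D]|\le|\bar e_j|$. The weights are $\mathcal D$-measurable, so without the indicator $\mathbf 1_{\mathcal G}$ this group contributes at most $\zeta$. Restoring the indicator costs at most $n\mathbb P(\mathcal G^c)$.

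Together with (3) and $|\theta|\le1$, these bounds yield $\beta D\le C\sqrt{RD}+C/n$. Thus $\sqrt{\Psi_n(N)}\le C\sqrt R+C/n$. The last term is absorbed for large $n$, since $\Psi_n\ge1/(n+1)$. Finally, $N\le Cn\log n$ and $\Psi_n$ is nonincreasing. ∎

### A.4 Proof of Theorem 2

We use the usual reduction to testing. Suppose that two constructions give laws of $(\mathcal D,\text{outcomes})$ within total variation $0.1$. Suppose also that, under each, with probability at least $0.9$, the event $\mathcal G$ holds and $\tau$ lies in a prescribed interval. If the two intervals are at distance $\Delta$, then $R_n\ge c\Delta^2$. Indeed, choosing the interval nearest to an estimate errs with probability at least $0.45$ under one of the constructions.

In both parts, the effect vanishes outside a set $\mathcal V_0$. We take $G_v=\{u:p(u\mid v)>p(u)\}$ for $v\in\mathcal V_0$, and $G_v=\emptyset$ otherwise. For $v\in\mathcal V_0$,

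$$p(G_v)+p(G_v^c\mid v)=r(v).\tag{4}$$

#### Part 1

Let $K=K_\varepsilon$ and $\mathcal V_0=\{v:r(v)\le1/K\}$, so that $p(\mathcal V_0)>\varepsilon$. Use Lemma 2 with $L=1$ and $h=2200n/K$. For small enough $c$ we have $h\le1$, and $\zeta\le Cnh^2\le Cn^3/K^2$.

The two constructions are $Y^{(1)}=\pm\chi(V)\mathbf 1\{V\in\mathcal V_0\}$. We have $\mathbb P(\chi(v)=-1)\le11b/(hK)=0.01$. By Markov's inequality, $\pm\tau\ge\varepsilon/2$ with probability at least $0.96$.

For distinct nonempty sites, draw an arrow $z\to z'$ if $u(z')\in G_{V_i}$ for some patient $i$ of $z$. By (4), Lemma 1 and the Mecke formula, we have the following bounds.

| Configuration | Expected number |
|---|---|
| A patient with $V_i\in\mathcal V_0$ and $U_i\notin G_{V_i}$ | $\le8n/K$ |
| A site with three or more patients | $\le Cnh^2$ |
| A two-patient site with an outgoing arrow | $\le Cnh\cdot n/K$ |
| A one-patient site with two outgoing arrows | $\le Cn(n/K)^2$ |
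| Distinct sites $z\to z'\to z''$, where $z$ and $z'$ hold one patient each | $\le Cn(n/K)^2$ |

Suppose that none of these occurs. Then each site has at most one outgoing arrow, and each arrow either ends at a sink or belongs to a pair $z\leftrightarrow z'$. Flip the signs of all nonempty sinks and of one site in each such pair. For each patient with $V_i\in\mathcal V_0$, exactly one flipped site has its value in $G_{V_i}$. The flip therefore reverses every outcome.

The flipped set is determined by $\mathcal D$. If the signs of the nonempty sites were fair given $\mathcal D$, the two constructions would thus have the same conditional law of outcomes. Making these signs fair changes each joint law by at most $\zeta$ in total variation. The total variation between the constructions is therefore at most $C(n^3/K^2+n/K)$. This is below $0.1$ when $n\le cK^{2/3}$ and $c$ is small. ∎

#### Part 2

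We now replace the product of signs by a rule that matches all configurations of bounded size.

Set $K=n^{1+\delta}$ and $\mathcal V_0=\{v:r(v)\le2/K\}$. Since $\mathbb E_{\rm T}r(V)=\mathbb E_{\rm T}r'(U)\le1/K$, we have $p(\mathcal V_0)\ge1/2$. Moreover, for every $u$,

$$\mathbb P_{\rm T}(u\in G_V)\le r'(u)\le1/K.\tag{5}$$

Let $L_0=\lceil4/\delta\rceil$, $L=L_0^2$ and $h=n^{-\delta/2}$. Use types $t=1,\dots,L+1$, with

$$h_t=ht,\qquad\nu_t=\frac{b\,e^{ht}}{h\sum_{t'=1}^{L+1}t'}.$$

Lemma 1 applies for large $n$. Given $\mathcal D$, a one-patient site is a background site with probability $1/2$, and every other site is a spike. A spike with $j$ patients has type $t$ with probability $P_{jt}=t^j/\sum_{t'}(t')^j$. The matrix $(P_{jt})_{0\le j\le L}$ does not depend on $n$, and it is invertible by Vandermonde's formula.

A *rule* consists of a law on a finite set of labels and a function $f$, with values in $[-1,1]$, on finite multisets of (type, label) pairs. Give each spike an independent label. For a set $S$ of sites, write $f(S)$ for the value of $f$ on the spikes in $S$.

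A *pattern* is a connected hypergraph with at most $L$ vertices and between $1$ and $L$ nonempty edges. Repeated edges are allowed. Suppose that each vertex of a pattern $\Gamma$ is a site with a specified number of patients in $\{0,\dots,L\}$. Draw the kinds from the conditional law above, and the labels from the rule. The *observed moment* of $\Gamma$ is $o_\Gamma=\mathbb E\prod_{S\in\Gamma}f(S)$.

**Lemma 3.** There are two rules, depending only on $L$, with the same observed moments, such that $f(\emptyset)=0$ for the first and $f(\emptyset)=\vartheta>0$ for the second.

*Proof.* For a pattern $\Gamma$ whose vertices are spikes of specified types, let $m_\Gamma=\mathbb E\prod_{S\in\Gamma}f(S)$, where the expectation is over the labels. Let $m\in\mathbb R^J$ collect these moments over the $J$ isomorphism classes of typed patterns. The vector $m$ does not involve $f(\emptyset)$.

*The attainable vectors $m$ have an interior point.* First take labels uniform on $\{1,\dots,L\}$, and set $f=0$ on multisets of size greater than $L$. Each $m_\Gamma$ is then a polynomial, without constant term, in the finitely many remaining values of $f$.

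Giving distinct labels to the vertices of $\Gamma$ produces a monomial of $m_\Gamma$. If $\Gamma'$ has no more vertices than $\Gamma$, this monomial occurs in $m_{\Gamma'}$ only when $\Gamma'$ is isomorphic to $\Gamma$. Considering a pattern with the most vertices in any linear relation shows that these polynomials are linearly independent.

It follows that the partial derivatives of $f\mapsto m(f)$, taken over all $f$ with values in $(-1,1)$, span $\mathbb R^J$. Choose $f_1,\dots,f_J$ at which they already span.

Form a combined rule by adding to each label an independent uniform index $k\in\{1,\dots,J\}$. On a nonempty multiset, use $f_k$ if all members have index $k$, and use zero otherwise. Because patterns are connected, this rule has moments

$$J^{-|\Gamma|}\sum_{k=1}^Jm_\Gamma(f_k),$$

where $|\Gamma|$ is the number of vertices. As a function of $(f_1,\dots,f_J)$, this vector has a surjective derivative at the chosen point. Its image therefore has an interior point $m^0$.

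*The observed moments are a triangular function of $m$.* Write $o=\Phi_\vartheta(m)$, where $\vartheta=f(\emptyset)$, and expand $o_\Gamma$ according to which vertices are background sites. The term with no background site is

$$2^{-n_1}\sum_{(t_z)}\Big(\prod_zP_{j_zt_z}\Big)m_{(\Gamma,t)},$$

where $n_1$ counts the one-patient vertices. For each fixed number of vertices, this is an invertible linear transformation of the moments, since $P$ is invertible.

In every other term, at least one vertex is deleted. Emptied edges contribute $\vartheta$, and the remaining components contribute moments of patterns with fewer vertices. By induction on the number of vertices, $\Phi_\vartheta$ is invertible, with an inverse that is continuous in $(\vartheta,o)$.

For small $\vartheta>0$, the vector $\Phi_\vartheta^{-1}(\Phi_0(m^0))$ is close to $m^0$ and hence attainable. This vector and $m^0$ give the two rules. ∎

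For each of the two rules, set $\tau(v)=f(\{z:u(z)\in G_v\})$ on $\mathcal V_0$. Let $Y^{(1)}\in\{-1,1\}$ have conditional mean $\tau(V)$.

**Separation.** The total rate of sites is at most $C_\delta n/h$. By (4), a given $G_v$ contains the value of a spike with probability $O(n^{-\delta/2})$. Thus $\tau-f(\emptyset)p(\mathcal V_0)\to0$ in probability, uniformly in $p$. The two estimands are separated by at least $\vartheta/4$ with probability tending to one.

**Small components.** The expected number of sites with more than $L_0$ patients is $O(nh^{L_0})=o(1)$. By (4), the expected number of patients with $V_i\in\mathcal V_0$ and $U_i\notin G_{V_i}$ is $O(n/K)=o(1)$.

Join two sites, possibly empty, when the value of one lies in $G_{V_i}$ for a patient $i$ of the other. Restrict attention to sites with at most $L_0$ patients. By (4) and (5), any given such site is joined to an independent one with probability at most $3L_0/K$. By the Mecke formula, the expected number of trees on $L_0+1$ sites is

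$$O\!\left(\frac nh\Big(\frac n{hK}\Big)^{L_0}\right)=o(1).$$

With probability tending to one, uniformly in $p$, every component therefore has at most $L_0$ sites and $L$ patients. In addition, each set $S_i=\{z:u(z)\in G_{V_i}\}$ with $V_i\in\mathcal V_0$ contains the site of patient $i$.

**Equality of laws.** Given $\mathcal D$, the law of the outcomes is determined by the moments $\mathbb E[\prod_{i\in I}f(S_i)\mid\mathcal D]$, for sets $I$ of patients with $V_i\in\mathcal V_0$. On the preceding event, each such moment factors over connected components into observed moments of patterns. These agree under the two rules, and $\mathcal D$ has the same law under both. The total variation tends to zero, and the testing reduction completes the proof. ∎

### A.5 Proof of Theorem 3

**The population.** Let $V=(V_1,V_2)$ be uniform on $\{1,\dots,k^5\}\times\{1,\dots,k^3\}$. With probability $1-k^{-4}$, set $U=V_1$. Otherwise, let $U$ be a uniformly chosen set $T\subset\{1,\dots,k^3\}$ of size $k^2$ that contains $V_2$.

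On the support of $p(\cdot\mid v)$ we have $p(u\mid v)\ge p(u)$. Hence $r(v)=(1-k^{-4})k^{-5}+k^{-5}$. Since $n\log n=o(k^5)$, Corollary 1 gives $\liminf R_n^{\rm w}>0$.

**A test for each set.** Let $\Delta_T(y)$ be the average of $\tau(y,v_2)$ over $v_2\in T$, minus its average over all $v_2$. The average of $\Delta_T(y)$ over $y$ is

$$B_T=\mathbb E_{\rm T}[\tau(V)\mid U=T]-\tau.$$

Use a Poisson$(n/4)$ number of patients from the first half of the trial. If that half is too small, which has vanishing probability, output zero. We may thus analyze an exact Poisson sample.

For a patient with $U=y$, put $\xi=\widetilde Y(k\mathbf 1\{V_2\in T\}-1)$. This variable has conditional mean $\Delta_T(y)$. Both its absolute value and its second moment are at most $Ck$.

For each $y$ that occurs at least twice, multiply the first two such variables. Let $Q_T$ be the sum of these products. The contributions of different $y$ are independent.

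Let $\rho_y$ be the probability that $y$ occurs at least twice. Assumption 2 gives $\rho_y\ge c(n/k^5)^2$, and $\sum_y\rho_y\le n$. By Jensen's inequality,

$$\mathbb EQ_T=\sum_y\rho_y\Delta_T(y)^2\ge ck^3(\log k)^2B_T^2.\tag{6}$$

The summands of $Q_T$ are bounded by $Ck^2$, and its variance is at most $Cnk^2$. With $\Theta=k^3(\log k)^{3/2}$, Bernstein's inequality gives

$$\mathbb P(|Q_T-\mathbb EQ_T|>\Theta/2)\le2e^{-c(\log k)^2}.\tag{7}$$

**The estimator.** Accept a patient of the second half if $U_i$ is a set $T$ with $Q_T\le\Theta$. Output the average of $\widetilde Y_i$ over the accepted patients, or zero if there are none.

The halves are independent. By (7) and a union bound, with probability tending to one, $|Q_T-\mathbb EQ_T|\le\Theta/2$ for every set that occurs in the second half. By (6), every accepted set then has $|B_T|\le C(\log k)^{-1/4}$.

For a uniformly chosen $T$, the mean of $\Delta_T(y)^2$ is at most $4/k^2$. The average of $\mathbb EQ_T$ over all sets is thus at most $4n/k^2=o(\Theta)$. For large $k$, at least half of the sets satisfy $\mathbb EQ_T\le\Theta/2$. These sets have total trial probability at least $k^{-4}/(2M)$. Since $nk^{-4}\to\infty$, the number of accepted patients tends to infinity in probability.

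Given the first half and all the $U_i$, the accepted $\widetilde Y_i$ are independent and bounded, with means $\tau+B_{U_i}$. The estimator is therefore consistent. It is bounded, and all the estimates above are uniform over the model, so $R_n\to0$. ∎

### A.6 Proofs of the corollaries

**Corollary 1.** For the first part, apply Proposition 1 with $N=K_\varepsilon$ and $w=\mathbf 1\{r\ge1/N\}$. Since $q_N\ge1/N$ where $w=1$, the risk is at most $8\varepsilon^2+CK_\varepsilon/n$.

For the second part, take $N=Cn\log n\ge n$ as in Theorem 1. For small $c$ we have $N<K_\varepsilon$, so the set $E=\{r<1/N\}$ has probability greater than $\varepsilon$. On $E$ we have $nq_N\le1$. For every $w$, the objective in (2) is therefore at least

$$\big(\mathbb E_{\rm T}[(1-w)\mathbf 1_E]\big)^2+\big(\mathbb E_{\rm T}[w\mathbf 1_E]\big)^2\ge\varepsilon^2/2.$$

Theorem 1 gives the claim. ∎

**Corollary 2.** For the first part, let $w(v)=\mathbb P_{\rm T}(p(Z)\ge1/N\mid V=v)$. Both $p(u\mid v)$ and $p(u)$ are mixtures of the laws $p(u\mid z)$. Hence

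$$\sum_u\min\{p(u\mid v),Nw(v)p(u)\}\ge\sum_z\min\{p(z\mid v),Nw(v)p(z)\}\ge w(v).$$

The last inequality holds because $p(z\mid v)\le w(v)\le Nw(v)p(z)$ whenever $p(z)\ge1/N$. Thus $w\le q_N$, and substituting $w$ in (2) gives the claim.

For the second part, if $Z\perp V\mid U$, adding $Z$ to $U$ multiplies $p(u)$ and $p(u\mid v)$ by $p(z\mid u)$. So $q_N$ is unchanged, $\mu_v$ is multiplied by the same factor, and this factor cancels in Definition 4. If $Z\perp U\mid V$, then $p(u\mid v,z)=p(u\mid v)$, so $q_N$ and the bridges are unchanged. ∎

**Corollary 3.** Let $F_v(\lambda)$ be the logarithm in the definition of $\mathcal C$, evaluated at $V_1=v$. Let $F=\mathbb EF_{V_1}$, and let $\lambda$ minimize $F$ on $[0,1]$.

Given $V$, draw independent $\widetilde U_j$ with probabilities proportional to $p_1(u\mid V_j)^\lambda p_1(u)^{1-\lambda}$ on the support of $p_1(\cdot\mid V_j)$. Put $S=\sum_j\log\{p_1(\widetilde U_j\mid V_j)/p_1(\widetilde U_j)\}$. Then

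$$r(V)=\exp\Big(\sum_jF_{V_j}(\lambda)\Big)\,\mathbb E\big[\min\{e^{-\lambda S},e^{(1-\lambda)S}\}\mid V\big].$$

By the law of large numbers, $S/d\to F'(\lambda)$. This derivative is zero if $0<\lambda<1$, nonnegative if $\lambda=0$, and nonpositive if $\lambda=1$. In each case, the minimum inside the expectation is at most one and is $e^{-o(d)}$ in probability. Hence $d^{-1}\log r(V)\to-\mathcal C$ in probability.

It follows that $d^{-1}\log K_\varepsilon\to\mathcal C$ for every $\varepsilon\in(0,1)$, and Corollary 1 gives the threshold for $R_n^{\rm w}$. In the symmetric binary case, $r$ and $r'$ equal the same constant $e^{-d(\mathcal C+o(1))}$. If $\alpha<\mathcal C$, Theorem 2(2) applies with any $\delta\in(0,1]$ such that $(1+\delta)\alpha<\mathcal C$. ∎
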